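\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[prop]{Example}
\newtheorem{dfn}[prop]{Definition}
\newtheorem{assume}[prop]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\ru}{r_{\mathrm{unif}}}
\newcommand{\rv}{r_{\mathrm{vert}}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Extremal LICQ Radii]{Extremal LICQ Radii and Products of Regular Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pointwise LICQ radius, introduced by Hatano, is the distance from a
constraint formulation to failure of the linear independence constraint
qualification at a feasible point. This paper determines how large the radius
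can be made throughout a bounded polyhedral feasible set. We consider $p$
affine equalities and $q$ affine inequalities in $\R^n$, with inequality
gradients of norm at most one and a feasible set contained in a ball of radius
$R$. Put $d=n-p\ge1$.

For function norms that induce the Euclidean norm on first-order jets, such as
a suitable Sobolev norm, we find the exact maximum of the smallest radius over
feasible points, and also over vertices, for all $d$, $q>d$ and $R$. Products
of regular simplices attain both maxima. For $q\ge2d$ and $R\le\sqrt{d/2}$,
the first maximum is $R\sqrt{2/d}$, and the cube is the only optimal feasible
set. For fixed $R$ and $d\to\infty$, the second is asymptotic to
$\min\{\sqrt{(q-d)/d},R^{1/2}d^{-1/4}\}$. For nonlinear inequalities with
Lipschitz gradients, we give an upper bound on the first quantity that is
sharp within a factor of four when $R$ and the Lipschitz constant are small.
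\end{abstract}

\maketitle

\section{Introduction}

The data of an optimization model are seldom final, so it is useful to know how
much they can change before a regularity condition is lost. For the linear
independence constraint qualification (LICQ), Hatano~\cite{Hatano} measures
this tolerance by a radius $r(P,x)$. It is the distance from a formulation $P$
to the formulations that are feasible at $x$ and violate LICQ there. That paper
gives an explicit formula for $r(P,x)$ and describes the effect of one
additional constraint.

Those results are identities, so they cannot be sharpened as they stand. They
do not say how much robustness a formulation can have. Since the relevant
feasible point is usually unknown before the problem is solved, we study the
\emph{uniform radius} $\ru(P)=\inf_x r(P,x)$, where $x$ ranges over the
feasible set. For affine constraints we also study the \emph{vertex radius}
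$\rv(P)$, where $x$ ranges only over the vertices. We ask for the largest
possible values of these radii. To fix the scale, we require the inequality
gradients to have norm at most one and the feasible set to lie in a ball of
radius $R$.

A planar example shows the competition involved. Suppose that changes in values
and gradients are measured in the Euclidean norm, and let $R\le1/\sqrt2$. Describe a regular
polygon of circumradius $R$ by its unit normals. LICQ fails once three sides
are moved to a common point. For the triangle, the cheapest choice is the
center, at cost $\sqrt3R/2$. The square has uniform radius $R$. For the
pentagon, moving the two neighbors of a side to the midpoint of that side costs only
$\sqrt{10}R/4<0.8R$. Thus a fourth side helps, whereas a fifth does harm.

We solve the problem in every dimension and for every number of constraints.
The main step is a comparison theorem. Every affine system that satisfies LICQ
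on a bounded feasible set can be replaced by a product of regular simplices
that has no more constraints, fits in the same ball, and is at least as good in
each of three margins that bound the two radii.

\subsection*{Contributions}

Below, $p$ and $q$ are the numbers of equalities and inequalities, and $d=n-p\ge1$.
The normalization above is in force. Unless stated otherwise, radii refer to a
function space with Euclidean jets (Definition~\ref{def:euclid}).

\begin{itemize}
\item We prove the comparison theorem (Theorem~\ref{thm:comparison}). It is a
statement about polytopes and involves no function space.

\item For affine formulations, we determine the maximum uniform radius
(Theorem~\ref{thm:uniform}). It is at most $R\sqrt{\min\{q,2d\}}/d$. For
$R\le1/\sqrt2$, the optimal feasible set is unique up to congruence. It is a
product of $\min\{q-d,d\}$ regular simplices of nearly equal dimensions.

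\item For every Hilbert function space in Hatano's setting that contains the
affine functions, we obtain a corresponding upper bound, which is attained
for all small $R$ (Theorem~\ref{thm:general}).

\item For affine formulations, we determine the maximum vertex radius
(Theorem~\ref{thm:vertex}). For fixed $R$ and $q\ge2d$, it has order
$d^{-1/4}$, whereas the maximum uniform radius has order $d^{-1/2}$.

\item For systems of $q>n$ nonlinear inequalities with $\kappa$-Lipschitz
gradients and no equalities, we prove
$\ru\le R\sqrt{2/n}+\kappa R^2\sqrt{n+1}$. When $R\le1/\sqrt2$ and
$\kappa R\sqrt{\min\{q,n\}}\le1/2$, we determine the optimum exactly for
$q\le n$, and within a factor of four for $q>n$ (Theorem~\ref{thm:nonlinear}).
\end{itemize}

\subsection*{Organization of the paper}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim}
recalls the radius formula. Section~\ref{sec:margins} introduces the three
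margins. Sections~\ref{sec:comparison} and~\ref{sec:optimal} prove the
comparison theorem and derive the optimal radii. Section~\ref{sec:extensions}
treats irredundant additional constraints and nonlinear constraints.

\section{Related Works}\label{sec:related}

\subsection{Distances to ill-posedness and polytope condition measures}

The LICQ radius is a distance to ill-posedness in the sense of
Demmel~\cite{Demmel} and Renegar~\cite{Renegar}. Its definition and its formula
are due to Hatano~\cite{Hatano}, and the formula is the only result of that
paper used in our proofs. LICQ holds generically, by Spingarn and
Rockafellar~\cite{SR}, but genericity gives no information on the size of the
radius. We know of no earlier upper bound on $\ru$ or $\rv$ that decays with
the dimension and holds for all formulations.

Two of our three margins have close relatives. The margin $\delta$ is the
vertex--facet distance of Beck and Shtern~\cite{BS}. The margin $\sigma$
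measures the conditioning of feasible bases, as does the parameter used by
Dadush and H\"ahnle~\cite{DH} for the simplex method. Rademacher and
Shu~\cite{RS} show that quantities of this kind can be exponentially small for
random data. Our question concerns the best data.

The closest work on a question of this type concerns the pyramidal width of
Lacoste-Julien and Jaggi~\cite{LJJ}, which Pe\~na and Rodr\'iguez~\cite{PR}
identified with the facial distance. Deza, Mart\'inez-Rubio, Pe\~na, and
Wirth~\cite{DMPW} compare the facial distance with the diameter by an argument
on nested faces. Our third margin, $\rho$, is a different quantity and can be
much larger. The cube $[0,1]^d$ has facial distance $1/\sqrt d$, while
$\rho=1/\sqrt2$. Upper bounds on the facial distance therefore do not yield
the bounds proved here.

\subsection{Minimal non-faces and products of simplices}

Our induction uses a minimal family of facets with empty intersection. In toric
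geometry these families are Batyrev's primitive collections~\cite{Batyrev}.
Lemma~\ref{lem:nearest} is a metric analogue of Reid's description of extremal
relations~\cite{Reid}. Products of simplices are extremal in Casagrande's
inequality for Fano polytopes~\cite{Casagrande}, up to polarity, and they are
the only simple $0/1$-polytopes, by Kaibel and Wolff~\cite{KW}. Those results
require a lattice structure, which is absent here. Bounding a circumradius from
below by a variance is a standard device, familiar from proofs of Jung's
theorem.

\section{Mathematical preliminaries and LICQ radii}\label{sec:prelim}

\subsection{Basic notation and definitions}

\begin{itemize}
\item Vector norms are Euclidean, and $B_R$ is the closed ball of radius $R>0$
about the origin.
\item For a matrix $M$, we put $\smin(M)=\min_{\|y\|=1}\|M^\top y\|$. This
number is zero exactly when the rows of $M$ are dependent.
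\item For a random vector $X$, we put $\Var X=\mathbb E\|X-\mathbb EX\|^2$. If
$X$ takes values in $B_R$, then $\Var X\le R^2$.
\item $\mathcal T(d,k)$ is the set of partitions $(t_1,\dots,t_m)$ of $d$ into
$m\le k$ positive integers. For $d=0$ it consists of the empty partition.
\end{itemize}

Define
\[
T(d,k)=\min_{(t_j)\in\mathcal T(d,k)}\ \sum_j\frac{t_j^2}{t_j+1}.
\]
Let $d,k\ge1$, and pad each partition with zeros to length $k$. Since
$t^2/(t+1)$ is strictly convex, the only minimizer is the \emph{balanced}
partition, whose $k$ entries differ by at most one. Its largest part is
$\lceil d/k\rceil$, and no partition in $\mathcal T(d,k)$ has a smaller largest
part. We have
\begin{equation}\label{eq:T}
T(d,k)=\frac d2\quad(k\ge d),\qquad
T(d,k)\ge\frac{d^2}{d+k},\qquad
T(d,k)\ge\frac12\Big\lceil\frac dk\Big\rceil .
\end{equation}
The second relation is the Cauchy--Schwarz inequality, and the third follows by
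keeping only the largest part.

\subsection{The pointwise radius}

\begin{assume}\label{as:W}
The set $\Omega\subset\R^n$ is a bounded Lipschitz domain containing $B_R$.
The real Hilbert space $W$ embeds continuously in $C^1(\overline\Omega)$ and
contains the affine functions.
\end{assume}

A formulation $P$ consists of equalities $h_1=\dots=h_p=0$ and inequalities
$g_1,\dots,g_q\le0$, with all functions in $W$. Its feasible set in $\Omega$ is
$K(P)$. The squared distance between two formulations with the same $p$ and $q$
is the sum of the squared $W$-distances of their constraints, minimized over
matchings that respect the two types. For $x\in K(P)$, the radius $r(P,x)$ is
the distance from $P$ to the formulations that are feasible and fail LICQ at
$x$.

The least squared $W$-norm of a function with value $a$ and gradient $\xi$ at
$x$ is a positive definite quadratic form in $(a,\xi)$. It can be written as
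\begin{equation}\label{eq:jet}
\mu_xa^2+(\xi+av_x)^\top C_x^{-1}(\xi+av_x),\qquad \mu_x>0,\quad C_x\succ0.
\end{equation}
Write $s_i=-g_i$ for the slacks and $s_I=(s_i)_{i\in I}$. Let $A_I(x)$ be the
matrix whose rows are the gradients of all equalities and of the inequalities
in $I$. Let $\bar s_I$ be $s_I$ preceded by $p$ zeros.

\begin{thm}[Hatano~\cite{Hatano}]\label{thm:hatano}
For $x\in K(P)$, we have $r(P,x)=\min_I\Theta_I(x)$, where $I$ ranges over the
subsets of $\{1,\dots,q\}$ with $p+|I|\ge1$, and
\[
\Theta_I(x)^2=\mu_x\|s_I(x)\|^2+
\smin\big((A_I(x)-\bar s_I(x)v_x^\top)C_x^{-1/2}\big)^2 .
\]
\end{thm}

\begin{dfn}\label{def:euclid}
The space $W$ has \emph{Euclidean jets} if it contains the quadratic
polynomials and the form \eqref{eq:jet} equals $a^2+\|\xi\|^2$ at every
$x\in\Omega$. In this case
\begin{equation}\label{eq:theta}
\Theta_I(x)^2=\|s_I(x)\|^2+\smin(A_I(x))^2 .
\end{equation}
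\end{dfn}

\begin{ex}
Let $\alpha>1+n/2$. Choose $b,c>0$ so that
$w(\omega)=c(1+b\|\omega\|^2)^{-\alpha}$ is a probability density on $\R^n$
with identity covariance. Let $W$ consist of the restrictions to $\Omega$ of
the real functions
\[
f(x)=\int e^{\mathrm i\omega\cdot x}\varphi(\omega)w(\omega)\,d\omega,
\qquad\varphi\in L^2(w),
\]
normed by the least possible $\|\varphi\|_{L^2(w)}$. This is the Sobolev space
$H^\alpha(\Omega)$ with an equivalent norm. The value and the partial derivatives at
$x$ are represented by $e^{-\mathrm i\omega\cdot x}$ and
$-\mathrm i\omega_je^{-\mathrm i\omega\cdot x}$, which are orthonormal in
$L^2(w)$. Hence $W$ has Euclidean jets.
\end{ex}

\subsection{Uniform and vertex radii}

\begin{dfn}
Suppose that $d=n-p\ge1$ and $k=q-d\ge1$. Let $\mathcal A_{p,q}(R)$ be the set
of formulations with affine constraints such that $\|\nabla g_i\|\le1$ for all
$i$ and $\varnothing\ne K(P)\subset B_R$. Define
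\[
\ru(P)=\inf_{x\in K(P)}r(P,x),\qquad
\rv(P)=\min_{x\text{ a vertex of }K(P)}r(P,x).
\]
The first definition is also used for nonlinear formulations.
\end{dfn}

Since $B_R$ lies in the open set $\Omega$, convexity shows that $K(P)$ is the
entire polyhedron defined by $P$ in $\R^n$. It is therefore a polytope.
Boundedness forces $q>d$, so the condition $k\ge1$ excludes nothing. Redundant
constraints are allowed, and perturbations of $P$ range over all of $W$.

\section{Margins of Simple Systems and Basic Properties}\label{sec:margins}

\subsection{Simple systems}

\begin{dfn}
Let $L$ be a Euclidean affine space of dimension $d\ge0$. A \emph{simple
system} $S$ on $L$ is a family of affine functions $s_1,\dots,s_q$ on $L$, with
gradients $u_1,\dots,u_q$ along $L$, such that:
\begin{enumerate}
\item $\|u_i\|\le1$ for all $i$;
\item $K=\{x\in L\mid s_i(x)\ge0\text{ for all }i\}$ is nonempty and bounded;
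\item for each $x\in K$, the gradients indexed by $I(x)=\{i\mid s_i(x)=0\}$ are
linearly independent.
\end{enumerate}
An index set $I$ is a \emph{face set} if $F_I=\{x\in K\mid s_I(x)=0\}$ is
nonempty, and a \emph{non-face} otherwise. Let $U_I$ have rows $u_i$, $i\in I$.
The \emph{margins} of $S$ are
\begin{align*}
\rho(S)&=\min\{\|s_I(x)\|\mid x\in K,\ I\text{ a non-face}\},\\
\delta(S)&=\min\{s_i(x)\mid x\text{ a vertex of }K,\ s_i(x)>0\},\\
\sigma(S)&=\min\{\smin(U_I)\mid I\text{ a nonempty face set}\},
\end{align*}
where $\min\varnothing=+\infty$.
\end{dfn}

Each vertex has exactly $d$ active indices, and every set of more than $d$
indices is a non-face. If $d\ge1$, then $q>d$, and all three margins are
positive and finite.

\begin{lem}\label{lem:restrict}
Each of the following operations produces a simple system and decreases none of
the margins.
\begin{enumerate}
\item Delete a function that is positive on $K$. The feasible set remains $K$.
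\item For a face set $I$, restrict the functions $s_j$, $j\notin I$, to
$\{s_I=0\}$. The dimension becomes $d-|I|$, and the feasible set becomes $F_I$.
\end{enumerate}
\end{lem}

\begin{proof}
In (1), suppose that a point violates only the deleted inequality. The segment
from that point to a point of $K$ contains a point of $K$ at which the deleted
function vanishes, a contradiction. Hence $K$ is unchanged, and the claim
follows.

In (2), a set $J$ disjoint from $I$ is a face set of the new system exactly
when $I\cup J$ is a face set of $S$. On $F_I$ we have
$\|s_J\|=\|s_{I\cup J}\|$, which gives the claim for $\rho$. Vertices of $F_I$
are vertices of $K$, which gives the claim for $\delta$. The new gradients are
the projections of the $u_j$ onto $\ker U_I$. For a new face set $J$, their matrix
$U_J'$ satisfies
\[
\|(U_J')^\top y\|=\min_z\|U_J^\top y+U_I^\top z\|\ge\sigma(S)\|y\|.
\]
This proves simplicity and the claim for $\sigma$.
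\end{proof}

\begin{lem}\label{lem:nearest}
Let $S$ be a simple system of dimension $d\ge1$.
\begin{enumerate}
\item There is a non-face $N$, of size $t+1$ with $0\le t\le\sigma(S)^{-2}$,
such that $N\setminus\{i\}$ is a face set for every $i\in N$.
\item We have $\rho(S)=\min\{\|s_I(x)\|\mid x\in K,\ |I|=d+1\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose a non-face $I$ and a point $x^*\in K$ attaining $\rho(S)$. Put
$J=I(x^*)$, $N=I\setminus J$, and $y=s_N(x^*)$. All entries of $y$ are positive,
and $\|y\|=\rho(S)$.

The point $x^*$ minimizes $\|s_I\|^2$ on $K$. The convex function $\|s_N\|^2$
has the same gradient at $x^*$, so $x^*$ minimizes it as well. Its minimum is
positive, and hence $N$ is a non-face. The optimality conditions give numbers
$z_j\ge0$ with
\begin{equation}\label{eq:relation}
\sum_{i\in N}y_iu_i=\sum_{j\in J}z_ju_j .
\end{equation}
For $i\in N$, the slack vector of $(N\setminus\{i\})\cup J$ at $x^*$ has norm
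less than $\rho(S)$. This set is therefore a face set, and so is
$N\setminus\{i\}$.

Let $t=|N|-1$. If $t\ge1$, choose $i\in N$ with $y_i$ smallest. Isolating
$y_iu_i$ in \eqref{eq:relation} and using the face set
$(N\setminus\{i\})\cup J$, we obtain
\[
y_i\ge\|y_iu_i\|\ge\sigma(S)\|y_{N\setminus\{i\}}\|\ge\sigma(S)\sqrt t\,y_i .
\]
This proves (1).

Let $x'$ be a vertex of the polytope
$\{x\in K\mid s_{N\cup J}(x)=s_{N\cup J}(x^*)\}$. The gradients indexed by
$N\cup I(x')$ span a space of dimension $d$. They are dependent by
\eqref{eq:relation}, because $J\subset I(x')$. Hence $N\cup I(x')$ has at least
$d+1$ elements, and its slack vector at $x'$ has norm $\rho(S)$. Since every
set of $d+1$ indices is a non-face, (2) follows.
\end{proof}

\subsection{Margins and radii}

Let $P\in\mathcal A_{p,q}(R)$. Every active set of $P$ is contained in the
active set of a vertex. Thus $\ru(P)=\rv(P)=0$ if LICQ fails anywhere on
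$K(P)$. Otherwise we call $P$ \emph{regular}. The equalities then define an
affine space of dimension $d$, on which the slacks form a simple system $S_P$.

\begin{prop}\label{prop:upper}
Let $P\in\mathcal A_{p,q}(R)$ be regular. Some $x\in K(P)$ satisfies
$r(P,x)\le\sqrt{\mu_x}\,\rho(S_P)$. If $W$ has Euclidean jets, then
\begin{equation}\label{eq:upper}
\ru(P)\le\min\{\rho(S_P),\sigma(S_P)\},\qquad
\rv(P)\le\min\{\delta(S_P),\sigma(S_P)\}.
\end{equation}
\end{prop}

\begin{proof}
If $|I|=d+1$, then $A_I$ has $n+1$ rows, and
$\Theta_I(x)=\sqrt{\mu_x}\|s_I(x)\|$. Lemma~\ref{lem:nearest}(2) gives the
bounds involving $\rho$. Adding one inactive index to the active set of a
vertex gives the bound involving $\delta$.

Let $I$ attain $\sigma(S_P)$, and let $y$ be a unit vector attaining
$\smin(U_I)$. A combination of the equality gradients cancels the component of
$\sum_{i\in I}y_i\nabla g_i$ normal to the equality space. Hence
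$\smin(A_I)\le\sigma(S_P)$. Now apply \eqref{eq:theta} at a vertex of $F_I$.
\end{proof}

\subsection{Products of regular simplices}

Let $(t_1,\dots,t_m)\in\mathcal T(d,k)$ and $\lambda_1,\dots,\lambda_m>0$. Write
$\R^n=\R^p\times\R^{t_1}\times\dots\times\R^{t_m}$. In the factor $\R^{t_j}$,
choose unit vectors $u_{j,0},\dots,u_{j,t_j}$ with pairwise inner products
$-1/t_j$. Their sum is zero. The \emph{product formulation} $\Pi$ has the
equalities $x_1=\dots=x_p=0$ and the slacks
\[
s_{j,i}(x)=\frac{\lambda_j}{t_j+1}+u_{j,i}\cdot x
\qquad(1\le j\le m,\ 0\le i\le t_j).
\]
To obtain exactly $q$ inequalities, we add $k-m$ constant slacks equal to
$\max_j\lambda_j$. The feasible set is an orthogonal product of regular
simplices of dimensions $t_j$ and heights $\lambda_j$.

\begin{prop}\label{prop:product}
Suppose that $\sum_j\lambda_j^2t_j^2/(t_j+1)^2\le R^2$. Then $\Pi$ is a regular
element of $\mathcal A_{p,q}(R)$, and
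\[
\rho(S_\Pi)=\min_j\frac{\lambda_j}{\sqrt{t_j+1}},\qquad
\delta(S_\Pi)=\min_j\lambda_j,\qquad
\sigma(S_\Pi)=\min_j t_j^{-1/2}.
\]
If $W$ has Euclidean jets, both inequalities in \eqref{eq:upper} are equalities
for $\Pi$.
\end{prop}

\begin{proof}
The $j$th simplex has vertices $\lambda_jt_ju_{j,i}/(t_j+1)$. At each of them,
one slack of block $j$ equals $\lambda_j$ and the others vanish. This gives
$K(\Pi)\subset B_R$ and the value of $\delta$.

A set is a non-face exactly when it contains a whole block or a constant slack.
The $t_j+1$ slacks of block $j$ sum to $\lambda_j$ and are equal at the origin.
This gives the value of $\rho$. The Gram matrix of $t_j$ vectors from block $j$
has least eigenvalue $1/t_j$, and different blocks are orthogonal. This gives
regularity and the value of $\sigma$.

The equality gradients are orthonormal and orthogonal to all other gradients.
Hence $\smin(A_I)\ge\sigma(S_\Pi)$ for each face set $I$ with $p+|I|\ge1$. For a
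non-face $I$, the norm $\|s_I\|$ is at least $\rho(S_\Pi)$ on $K(\Pi)$, and at
least $\delta(S_\Pi)$ at the vertices. The last assertion follows from
\eqref{eq:theta}.
\end{proof}

\section{Comparison with products of regular simplices}\label{sec:comparison}

For a polytope $K$, let $V(K)$ be the largest variance of a probability
distribution on its vertices. We bound $V(K)$ from below by mixing
distributions on the faces determined by a minimal non-face.

\subsection{A variance inequality}

Let $N$ be as in Lemma~\ref{lem:nearest}(1), and suppose that $t\ge1$. For
$i\in N$, put $G_i=F_{N\setminus\{i\}}$. Let $X_i$ be a random vertex of $G_i$
with variance $V(G_i)$, and let $z_i=\mathbb EX_i\in G_i$. Since $N$ is a
non-face, $s_i$ is positive on $G_i$. Hence $b_i=s_i(z_i)\ge\delta(S)$. Define
\begin{equation}\label{eq:weights}
\eta=\Big(\sum_{i\in N}b_i^{-2}\Big)^{-1/2},\qquad
w_i=\frac{\eta^2}{b_i^2},\qquad
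\bar z=\sum_{i\in N}w_iz_i .
\end{equation}
The weights $w_i$ are positive and sum to one.

\begin{lem}\label{lem:mix}
We have $\eta^2\ge\max\{\rho(S)^2,\delta(S)^2/(t+1)\}$, and
\begin{equation}\label{eq:mix}
V(K)\ge\sum_{i\in N}w_iV(G_i)+\sum_{i\in N}w_i\|z_i-\bar z\|^2
\ge\sum_{i\in N}w_iV(G_i)+\frac{t^2}{t+1}\,\eta^2 .
\end{equation}
If the second inequality is an equality, then there is $c>0$ such that
$\|u_i\|=1$ and $u_i=c\sqrt{w_i}(z_i-\bar z)$ for all $i\in N$.
\end{lem}

\begin{proof}
For distinct $i,j\in N$ we have $s_i(z_j)=0$. Therefore $s_i(\bar z)=w_ib_i$,
and $\|s_N(\bar z)\|^2=\eta^2$. Since $\bar z\in K$ and $N$ is a non-face,
$\eta\ge\rho(S)$. The bounds $b_i\ge\delta(S)$ give
$\eta^2\ge\delta(S)^2/(t+1)$.

The middle expression in \eqref{eq:mix} is the variance of the mixture that
selects $X_i$ with probability $w_i$. This proves the first inequality. Next,
$u_i\cdot(z_i-\bar z)=(1-w_i)b_i$ and $\sqrt{w_i}\,b_i=\eta$. Consequently,
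\[
\sum_{i\in N}u_i\cdot\sqrt{w_i}(z_i-\bar z)=\eta\sum_{i\in N}(1-w_i)=t\eta .
\]
Since $\sum_{i\in N}\|u_i\|^2\le t+1$, the Cauchy--Schwarz inequality gives the
second inequality and its equality conditions.
\end{proof}

\begin{prop}\label{prop:variance}
Let $\rho,\delta,\sigma>0$, and put
\[
f(t)=\frac{t^2}{t+1}\max\Big\{\rho^2,\frac{\delta^2}{t+1}\Big\}.
\]
Let $S$ be a simple system of dimension $d$ with $q=d+k$ functions, whose margins
are at least $\rho,\delta,\sigma$, respectively. Then some
$(t_j)\in\mathcal T(d,k)$ satisfies $t_j\le\sigma^{-2}$ for all $j$ and
$V(K)\ge\sum_jf(t_j)$.
\end{prop}

\begin{proof}
We use induction on $q$. If $d=0$, which includes the case $q=0$, take the
empty partition. Let $d\ge1$, and choose $N$ and $t\le\sigma^{-2}$ by
Lemma~\ref{lem:nearest}(1).

If $t=0$, the single function indexed by $N$ is positive on $K$. Delete it by
Lemma~\ref{lem:restrict}(1), and apply the induction hypothesis.

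Suppose that $t\ge1$. For $i\in N$, restrict to $G_i$ and then delete $s_i$. By
Lemma~\ref{lem:restrict}, the result is a simple system with the same lower
bounds on its margins. It has dimension $d-t$ and
$q-t-1=(d-t)+(k-1)$ functions. Apply the induction hypothesis to an index $i$
for which $V(G_i)$ is smallest. It gives $(t_j')\in\mathcal T(d-t,k-1)$ with
all parts at most $\sigma^{-2}$. By Lemma~\ref{lem:mix},
\[
V(K)\ge\min_{i\in N}V(G_i)+f(t)\ge\sum_jf(t_j')+f(t).
\]
Appending $t$ to $(t_j')$ completes the proof.
\end{proof}

In particular, every simple system with $\rho(S)\ge\rho$ satisfies
\begin{equation}\label{eq:VT}
V(K)\ge\rho^2\,T(d,q-d).
\end{equation}

\begin{thm}[Comparison theorem]\label{thm:comparison}
For every regular $P\in\mathcal A_{p,q}(R)$, there is a product formulation
$\Pi\in\mathcal A_{p,q}(R)$ such that
\[
\rho(S_\Pi)\ge\rho(S_P),\qquad
\delta(S_\Pi)\ge\delta(S_P),\qquad
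\sigma(S_\Pi)\ge\sigma(S_P).
\]
If $W$ has Euclidean jets, then also $\ru(\Pi)\ge\ru(P)$ and
$\rv(\Pi)\ge\rv(P)$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:variance} with $\rho,\delta,\sigma$ equal to the
margins of $S_P$. For the resulting partition, put
$\lambda_j=\max\{\rho\sqrt{t_j+1},\delta\}$. Then
\[
\sum_j\frac{\lambda_j^2t_j^2}{(t_j+1)^2}=\sum_jf(t_j)\le V(K(P))\le R^2 .
\]
The assertions follow from Propositions~\ref{prop:product}
and~\ref{prop:upper}.
\end{proof}

\subsection{The equality case}

\begin{prop}\label{prop:equality}
Let $S$ be a simple system of dimension $d$ with $q=d+k$ functions. Suppose that
$\rho(S)\ge\rho>0$ and $V(K)=\rho^2T(d,k)$. Then $K$ is an orthogonal product of
regular simplices whose dimensions $t_j$ form a partition attaining $T(d,k)$,
and whose heights are $\rho\sqrt{t_j+1}$. Moreover, every $s_i$ that vanishes
somewhere on $K$ has a unit gradient.
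\end{prop}

\begin{proof}
We again use induction on $q$. If $d=0$, then $K$ is a point and no function
vanishes there. Let $d\ge1$, and choose $N$ and $t$ by Lemma~\ref{lem:nearest}(1).

If $t=0$, delete the function indexed by $N$. By \eqref{eq:VT},
$V(K)\ge\rho^2T(d,k-1)\ge\rho^2T(d,k)$. Both inequalities are equalities, so the
induction hypothesis applies and gives the claim.

Suppose that $t\ge1$. Lemma~\ref{lem:mix}, together with \eqref{eq:VT} for the
faces $G_i$, gives
\[
V(K)\ge\rho^2T(d-t,k-1)+\frac{\rho^2t^2}{t+1}\ge\rho^2T(d,k).
\]
All intermediate inequalities are therefore equalities. Thus $\eta=\rho$, we have
$V(G_i)=\rho^2T(d-t,k-1)$ for every $i\in N$, and both inequalities in
\eqref{eq:mix} are equalities.

We first identify the constraints indexed by $N$. The positive weights $w_i$
maximize the variance among all mixtures of the $X_i$. Differentiation with
respect to the weights shows that $V(G_i)+\|z_i-\bar z\|^2$ is independent of
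$i$. Hence $\|z_i-\bar z\|$ is a constant $\gamma$. The equality conditions of
Lemma~\ref{lem:mix} now give
\[
w_i=\frac1{t+1},\qquad b_i=\rho\sqrt{t+1},\qquad z_i-\bar z=\gamma u_i .
\]
For $j\ne i$ we have $\gamma\,u_j\cdot u_i=-w_jb_j$, while $\gamma=(1-w_i)b_i$.
Thus $u_i\cdot u_j=-1/t$. Take $\bar z$ as the origin, and let $E$ be the span of
the $u_i$, $i\in N$. The inequalities $s_N\ge0$ define $\Delta\times E^\perp$,
where $\Delta\subset E$ is the regular $t$-simplex with vertices $z_i$ and
height $\rho\sqrt{t+1}$.

Write $G_i=\{z_i\}\times G_i'$ with $G_i'\subset E^\perp$. By induction, $G_i'$
is a product of the required kind for $(d-t,k-1)$. If $j\notin N$ and $s_j$
vanishes somewhere on $G_i$, the induction hypothesis also shows that the
projection of $u_j$ onto $E^\perp$ has norm one. Since $\|u_j\|\le1$, we obtain
$u_j\in E^\perp$. These functions define $G_i'$ by Lemma~\ref{lem:restrict}(1),
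and they do not depend on the coordinate in $E$. Hence
$K\subset\Delta\times G_i'$ for every $i$.

It follows that the sets $G_i'$ contain one another, so they equal one set
$G'$. By convexity, $K=\Delta\times G'$. Finally, a function that vanishes somewhere on
$K$ vanishes at a vertex, and every vertex lies in some $G_i$. Its gradient
therefore has norm one.
\end{proof}

\begin{cor}
Every $d$-dimensional polytope in a ball of radius $R$ in $\R^d$, $d\ge1$, contains a
point whose squared distances to some $d+1$ facet hyperplanes sum to at most
$2R^2/d$. The sum can be made strictly smaller unless the polytope is a cube
inscribed in the ball.
\end{cor}

\begin{proof}
If some vertex lies on more than $d$ facets, the sum can be made zero.
Otherwise the facet inequalities with unit normals form a simple system, and
the least sum is $\rho(S)^2$ by Lemma~\ref{lem:nearest}(2). We have
$T(d,k)\ge d/2$, and only the partition $(1,\dots,1)$ gives $d/2$. Apply
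\eqref{eq:VT} and Proposition~\ref{prop:equality}.
\end{proof}

\section{Explicit formulas for optimal LICQ radii}\label{sec:optimal}

Let $\Pi^*$ be the product formulation with the balanced partition and the
heights $\lambda_j=R\sqrt{(t_j+1)/T(d,k)}$. By Proposition~\ref{prop:product},
it belongs to $\mathcal A_{p,q}(R)$, and
\begin{equation}\label{eq:star}
\rho(S_{\Pi^*})=\frac R{\sqrt{T(d,k)}},\qquad
\sigma(S_{\Pi^*})=\lceil d/k\rceil^{-1/2}.
\end{equation}

\begin{thm}[Optimal uniform radius]\label{thm:uniform}
Suppose that $W$ has Euclidean jets, $d=n-p\ge1$, and $k=q-d\ge1$. Then
\[
\max_{P\in\mathcal A_{p,q}(R)}\ru(P)
=\min\Big\{\frac R{\sqrt{T(d,k)}},\ \lceil d/k\rceil^{-1/2}\Big\}.
\]
If the first term attains the minimum, as it does whenever $R\le1/\sqrt2$, then
the feasible set of every maximizer is congruent to $K(\Pi^*)$. In particular,
for $q\ge2d$ and $R\le\sqrt{d/2}$, the maximum is $R\sqrt{2/d}$, and every
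maximizer defines a $d$-cube of circumradius $R$.
\end{thm}

\begin{proof}
It suffices to consider regular $P$. By \eqref{eq:VT},
$\rho(S_P)\le R/\sqrt{T(d,k)}$. By Proposition~\ref{prop:variance},
$\sigma(S_P)\le\lceil d/k\rceil^{-1/2}$. Proposition~\ref{prop:upper} gives the
upper bound, and $\Pi^*$ attains it by \eqref{eq:star} and
Proposition~\ref{prop:product}.

If $\ru(P)=\rho:=R/\sqrt{T(d,k)}$, then $\rho(S_P)\ge\rho$, and
$R^2\ge V(K(P))\ge\rho^2T(d,k)=R^2$. Proposition~\ref{prop:equality} identifies
$K(P)$. The stated conditions on $R$ suffice by \eqref{eq:T}.
\end{proof}

The constant $T(d,k)$ does not depend on our choice of function norm.

\begin{thm}[General function spaces]\label{thm:general}
Let $W$ be any space satisfying Assumption~\ref{as:W}. Every
$P\in\mathcal A_{p,q}(R)$ satisfies
\[
\inf_{x\in K(P)}\frac{r(P,x)}{\sqrt{\mu_x}}\le\frac R{\sqrt{T(d,k)}}.
\]
For fixed $W$, $p$ and $q$, equality holds for $\Pi^*$ whenever $R$ is
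sufficiently small.
\end{thm}

\begin{proof}
The inequality follows from Proposition~\ref{prop:upper} and \eqref{eq:VT}.

The eigenvalues of the form \eqref{eq:jet} are bounded away from zero,
uniformly in $x$, because $W$ embeds in $C^1(\overline\Omega)$. They are
uniformly bounded above, because every jet is realized by an affine function.
Hence $\mu_x$, $v_x$ and $C_x$ are uniformly bounded.

Let $x\in K(\Pi^*)$. For a non-face $I$, we have
$\Theta_I(x)\ge\sqrt{\mu_x}\,\rho(S_{\Pi^*})$. For a face set $I$, we have
$\|s_I(x)\|=O(R)$, and
\[
\Theta_I(x)\ge\|C_x\|^{-1/2}
\big(\lceil d/k\rceil^{-1/2}-\|s_I(x)\|\,\|v_x\|\big),
\]
where $\|C_x\|$ is the operator norm. As $R\to0$, the right-hand side stays above a positive constant. It therefore
exceeds $\sqrt{\mu_x}\,\rho(S_{\Pi^*})=O(R)$ for small $R$, uniformly in $x$.
Theorem~\ref{thm:hatano} completes the proof.
\end{proof}

\begin{thm}[Optimal vertex radius]\label{thm:vertex}
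Suppose that $W$ has Euclidean jets, $d=n-p\ge1$, and $k=q-d\ge1$. Then
\begin{equation}\label{eq:vertex}
\max_{P\in\mathcal A_{p,q}(R)}\rv(P)
=\max_{(t_j)\in\mathcal T(d,k)}
\min\bigg\{\min_jt_j^{-1/2},\
R\Big(\sum_j\frac{t_j^2}{(t_j+1)^2}\Big)^{-1/2}\bigg\}.
\end{equation}
For fixed $R$ and $d\to\infty$, this value equals
\[
(1+o(1))\min\big\{\sqrt{k/d},\ R^{1/2}d^{-1/4}\big\},
\]
uniformly in $k\ge1$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:comparison}, it suffices to consider product formulations.
For a fixed partition, $\min_j\lambda_j$ is largest when all heights are equal
and the circumradius is $R$. Proposition~\ref{prop:product} gives
\eqref{eq:vertex}.

Let $r$ be this value, and let $\tau$ be the largest part of an optimal
partition. Then $r\le\tau^{-1/2}\le\sqrt{k/d}$. Since $t/(t+1)^2$ decreases for
$t\ge1$, the sum in \eqref{eq:vertex} is at least $d\tau/(\tau+1)^2$. Hence
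\[
r\le\frac R{\sqrt d}\Big(\sqrt\tau+\frac1{\sqrt\tau}\Big)
\le\frac R{\sqrt d}\Big(\frac1r+1\Big).
\]
Thus $r^2\le(1+r)R/\sqrt d$. As $r\le1$, we conclude that $r\to0$ and
$r^2\le(1+o(1))R/\sqrt d$.

Conversely, for large $d$ take the balanced partition into
$m=\min\{k,\lfloor R\sqrt d\rfloor\}$ parts. Since $d/m\ge\sqrt d/R$, the first
term in \eqref{eq:vertex} is $(1-o(1))\sqrt{m/d}$. The second is at least
$R/\sqrt m\ge\sqrt{m/d}$. This proves the matching lower bound.
\end{proof}

The two criteria thus select different shapes. For $R=1$ and $q\ge2d$, the
cube has vertex radius $2/\sqrt d$ when $d\ge4$. A product of about $\sqrt d$
regular simplices, each of dimension about $\sqrt d$, has vertex radius
$(1+o(1))d^{-1/4}$.

\section{Additional and nonlinear constraints}\label{sec:extensions}

\subsection{Irredundant additional constraints}

For $R\le1/\sqrt2$, the optimum in Theorem~\ref{thm:uniform} increases strictly
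with $q$ until $q=2d$, and is constant afterwards. Beyond that point, every
maximizer has redundant inequalities. We do not determine the exact optimum
among irredundant formulations with $q>2d$. The next example shows that, for
$R\le1$, it is still $(1-o(1))R\sqrt{2/d}$ as long as $\log q=o(\sqrt d)$.

\begin{prop}
Suppose that $W$ has Euclidean jets, $R\le1$, $2\le\ell\le d$, and
$2d\le q\le2d+2^\ell$. There is $P\in\mathcal A_{p,q}(R)$ whose inequalities
define $q$ distinct facets and which satisfies
$\ru(P)\ge R/\sqrt{d/2+4\ell^2}$.
\end{prop}

\begin{proof}
Put $\rho=R/\sqrt{d/2+4\ell^2}$ and $a=2\rho\sqrt\ell$. Set the last $p$
coordinates to zero by equalities, and start from the box
\[
[-a,a]^\ell\times[-\rho/\sqrt2,\rho/\sqrt2]^{d-\ell}\subset B_R,
\]
described by unit normals. For $q-2d$ distinct vectors
$\varepsilon\in\{\pm1\}^\ell$, add a cut with slack
\[
s_\varepsilon(x)=\frac1{\sqrt\ell}
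\Big(\sum_{i=1}^\ell(a-\varepsilon_ix_i)-\frac a2\Big).
\]
The cuts remove disjoint corners of the first factor, and all inequalities
define facets. On the feasible set, the slacks of the following families have
the indicated sums:
\begin{itemize}
\item two opposite box facets, at least $\sqrt2\rho$;
\item two distinct cuts, at least $a/\sqrt\ell=2\rho$;
\item a cut $s_\varepsilon$ and a box slack $a+\varepsilon_ix_i$, at least $3\rho$;
\item the $\ell$ box slacks $a-\varepsilon_ix_i$ at a removed corner, at least
$a/2=\rho\sqrt\ell$.
\end{itemize}
If $I$ contains one of these families, then $\|s_I\|\ge\rho$. Otherwise $I$
contains box facets in distinct coordinates and at most one cut. If it contains
a cut, it uses at most $\ell-1$ box facets from the first factor. The least
eigenvalue of $A_IA_I^\top$ is therefore at least
$1-\sqrt{1-1/\ell}\ge1/(2\ell)\ge\rho^2$. Apply \eqref{eq:theta}.
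\end{proof}

\subsection{Nonlinear inequalities}

Suppose now that $p=0$ and that $\Omega$ is convex. For $\kappa>0$ and $q\ge1$,
let $\mathcal N_q(R,\kappa)$ be the set of formulations such that
$\varnothing\ne K(P)\subset B_R$, each $\nabla g_i$ is $\kappa$-Lipschitz on
$\Omega$, and $\|\nabla g_i\|\le1$ on $B_R$. The functions $g_i$ need not be
convex.

\begin{thm}[Nonlinear inequalities]\label{thm:nonlinear}
Suppose that $W$ has Euclidean jets. Every $P\in\mathcal N_q(R,\kappa)$
satisfies
\[
\ru(P)\le
\begin{cases}
\frac12\kappa R^2\sqrt q,& q\le n,\\[0.5em]
\dfrac R{\sqrt{T(n,q-n)}}+\kappa R^2\sqrt{n+1},& q>n.
\end{cases}
\]
Suppose in addition that $R\le1/\sqrt2$ and $\kappa R\sqrt{\min\{q,n\}}\le1/2$.
If $q\le n$, the bound is attained. If $q>n$, some
$P\in\mathcal N_q(R,\kappa)$ attains at least one quarter of the bound.
\end{thm}

\begin{proof}
Put $r=\ru(P)$. Let $x_0$ maximize $\min_is_i$ on the compact set $K(P)$, and
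let $\tau\ge0$ be the maximum. Then $x_0$ is also a maximizer on the open set
$\Omega$. Hence zero lies in the convex hull of the gradients
$\nabla s_i(x_0)$ with $s_i(x_0)=\tau$. By Carath\'eodory's theorem, these
gradients contain a dependent family of size at most $n+1$. Formula
\eqref{eq:theta} gives
\begin{equation}\label{eq:slater}
r\le\tau\sqrt{\min\{q,n+1\}}.
\end{equation}

First, suppose that $q\le n$. The $q$ gradients at $x_0$ are dependent, so some
unit vector $e$ is orthogonal to all of them. Choose its sign so that
$e\cdot x_0\ge0$. The ray $x_0+\theta e$, $\theta\ge0$, leaves $B_R$ at some
$\theta_0\le R$. Within $\Omega$ we have
$s_i(x_0+\theta e)\ge\tau-\kappa\theta^2/2$ for all $i$. The points just beyond
$\theta_0$ lie in $\Omega$ and are infeasible. Therefore $\tau\le\kappa R^2/2$,
and \eqref{eq:slater} gives the first bound.

Second, suppose that $q>n$. Choose $R'>R$ with $B_{R'}\subset\Omega$, and put
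$\epsilon=\kappa R'^2$. The affine functions
\[
\tilde s_i(x)=s_i(0)+\nabla s_i(0)\cdot x-\epsilon/2
\]
satisfy $s_i-\epsilon\le\tilde s_i\le s_i$ on $B_{R'}$. We claim that
\begin{equation}\label{eq:linearized}
r-\epsilon\sqrt{n+1}\le R/\sqrt{T(n,q-n)}.
\end{equation}
We may assume that the left-hand side is positive. Then $\tau>\epsilon$ by
\eqref{eq:slater}, so $x_0$ belongs to the polyhedron
$\tilde K=\{x\in\R^n\mid\tilde s_i(x)\ge0\text{ for all }i\}$. We have
$\tilde K\cap B_{R'}\subset K(P)\subset B_R$. By convexity of $\tilde K$, it
follows that $\tilde K\subset K(P)$. For $x\in\tilde K$ and $|I|=n+1$,
\eqref{eq:theta} now gives
\[
\|\tilde s_I(x)\|\ge\|s_I(x)\|-\epsilon\sqrt{n+1}\ge r-\epsilon\sqrt{n+1}>0 .
\]
In particular, each vertex of $\tilde K$ has exactly $n$ active functions, and
their gradients are independent. Thus the $\tilde s_i$ form a simple system. By
Lemma~\ref{lem:nearest}(2), its margin $\rho$ is at least
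$r-\epsilon\sqrt{n+1}$. Inequality \eqref{eq:VT} proves \eqref{eq:linearized}.
Letting $R'$ decrease to $R$ gives the second bound.

It remains to construct the examples. Put $\nu=\min\{q,n\}$,
$\beta=\kappa\sqrt\nu$, and $\gamma=\beta R^2/2$. By assumption, $\beta R\le1/2$
and $\gamma\le\beta$. Define
\[
g_i(x)=\frac\kappa2(\|x\|^2-R^2)
+\frac12\Big(x_i-\frac1\nu\sum_{j=1}^\nu x_j\Big)\qquad(1\le i\le\nu),
\]
and $g_i=-\gamma$ for $\nu<i\le q$. The origin is feasible. Summing the first
$\nu$ inequalities gives $\|x\|\le R$. On $B_R$, the gradients have norm at most
$\kappa R+1/2\le1$. Hence this formulation belongs to
$\mathcal N_q(R,\kappa)$.

We show that $\Theta_I(x)\ge\gamma$ for every feasible $x$ and every nonempty
$I$. This is clear if $I$ contains a constant constraint. Otherwise, let
$y\in\R^\nu$ be a unit vector supported on $I$ that attains $\smin(A_I(x))$, and
put $F=\sum_iy_ig_i$. Then
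\[
\Theta_I(x)^2\ge F(x)^2+\|\nabla F(x)\|^2 .
\]
We can write $F(x)=\frac c2(\|x\|^2-R^2)+b\cdot x$, where $c=\kappa\sum_iy_i$
satisfies $|c|\le\beta$, and $\|b\|^2=(1-c^2/\beta^2)/4$. Expansion gives
\[
\|\nabla F(x)\|^2-2cF(x)=\|b\|^2+c^2R^2\ge\beta^2R^2=2\beta\gamma ,
\]
where the inequality uses $\beta^2R^2\le1/4$. Put $\phi=|F(x)|$. If
$\phi\ge\gamma$, we are done. Otherwise,
\[
\Theta_I(x)^2\ge\phi^2+2\beta(\gamma-\phi)
\ge\phi^2+(\gamma+\phi)(\gamma-\phi)=\gamma^2 .
\]
Thus the uniform radius is at least $\gamma=\frac12\kappa R^2\sqrt\nu$, which
settles the case $q\le n$.

For $q>n$, the affine formulation $\Pi^*$ also belongs to
$\mathcal N_q(R,\kappa)$. By Theorem~\ref{thm:uniform}, its uniform radius is
$\gamma'=R/\sqrt{T(n,q-n)}$. The upper bound is at most
$\gamma'+2\sqrt2\,\gamma<4\max\{\gamma,\gamma'\}$, so the better of the two
examples attains at least one quarter of it.
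\end{proof}

\begin{thebibliography}{99}

\bibitem{Batyrev}
V.~V. Batyrev, \emph{On the classification of smooth projective toric
varieties}, T\^ohoku Math. J. \textbf{43} (1991), 569--585.

\bibitem{BS}
A.~Beck and S.~Shtern, \emph{Linearly convergent away-step conditional gradient
for non-strongly convex functions}, Math. Program. \textbf{164} (2017), 1--27.

\bibitem{Casagrande}
C.~Casagrande, \emph{The number of vertices of a Fano polytope}, Ann. Inst.
Fourier \textbf{56} (2006), 121--130.

\bibitem{DH}
D.~Dadush and N.~H\"ahnle, \emph{On the shadow simplex method for curved
polyhedra}, Discrete Comput. Geom. \textbf{56} (2016), 882--909.

\bibitem{Demmel}
J.~W. Demmel, \emph{On condition numbers and the distance to the nearest
ill-posed problem}, Numer. Math. \textbf{51} (1987), 251--289.

\bibitem{DMPW}
A.~Deza, D.~Mart\'inez-Rubio, J.~Pe\~na, and E.~Wirth, \emph{Facial distance
and diameter}, arXiv:2609.32440 (2026).

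\bibitem{Hatano}
K.~Hatano, \emph{Distances on finite constraint systems and LICQ radii in
nonlinear programming}, also titled \emph{Distances on constraint systems and
linear independence constraint qualification radii}, arXiv:2610.09991 (2026).

\bibitem{KW}
V.~Kaibel and M.~Wolff, \emph{Simple $0/1$-polytopes}, European J. Combin.
\textbf{21} (2000), 139--144.

\bibitem{LJJ}
S.~Lacoste-Julien and M.~Jaggi, \emph{On the global linear convergence of
Frank--Wolfe optimization variants}, Advances in Neural Information Processing
Systems \textbf{28} (2015).

\bibitem{PR}
J.~Pe\~na and D.~Rodr\'iguez, \emph{Polytope conditioning and linear
convergence of the Frank--Wolfe algorithm}, Math. Oper. Res. \textbf{44}
(2019), 1--18.

\bibitem{RS}
L.~Rademacher and C.~Shu, \emph{The smoothed complexity of Frank--Wolfe methods
via conditioning of random matrices and polytopes}, arXiv:2009.12685 (2020).

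\bibitem{Reid}
M.~Reid, \emph{Decomposition of toric morphisms}, in Arithmetic and Geometry,
Vol.~II, Progr. Math. \textbf{36}, Birkh\"auser, 1983, 395--418.

\bibitem{Renegar}
J.~Renegar, \emph{Linear programming, complexity theory and elementary
functional analysis}, Math. Program. \textbf{70} (1995), 279--351.

\bibitem{SR}
J.~E. Spingarn and R.~T. Rockafellar, \emph{The generic nature of optimality
conditions in nonlinear programming}, Math. Oper. Res. \textbf{4} (1979),
425--430.

\end{thebibliography}

\end{document}
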